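# Sharp Regret Bounds for Doubly Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly regularized Markov decision process (MDP) penalizes both the policy and an adversary who perturbs the dynamics. He, Liu and Xu (2026) proved $\sqrt K$ regret over $K$ episodes for tabular problems with a bounded visitation ratio. Under the same assumption, we prove polylogarithmic regret for Shannon and KL policy regularization and $K^{1/3}$ regret for Tsallis regularization. The bounds cover TV, KL and $\chi^2$ dynamics penalties, have no burn-in term, and improve the dependence on the number of states, the horizon $H$ and the penalty weight $\beta$. We give lower bounds that match up to logarithms in explicit parameter ranges. For the KL dynamics penalty, we also show that the two regularizers interact. The optimal exponential factor in the $\sqrt K$ bound is $e^{H/(4\beta)}$ under weak policy regularization and $e^{H/(2\beta)}$ for general reference policies. The earlier bound had $e^{H/\beta}$.

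## 1. Introduction

Regularization serves two purposes in reinforcement learning (RL). A penalty on the policy yields stochastic policies that tolerate reward perturbations (Geist et al., 2019; Derman et al., 2021). A penalty on the dynamics gives a tractable model of distribution shift (Yang et al., 2023; Zhang et al., 2024a). He et al. (2026) combined the two and proposed Robust Soft Policy Value Iteration (RSPVI). Their main tabular result, Theorem 5.4, gives RSPVI the same regret bound that was known without policy regularization.

We show that much smaller regret is possible. The table compares the $\sqrt K$ terms, each written as $\sqrt{C_{vr}SAK\times\text{entry}}$, where $C_{vr}$ is the visitation ratio. It omits logarithms. In our first three upper bounds it also omits a factor $1+\omega$, where $\omega$ bounds the policy penalty per step.

| Dynamics penalty | He et al. (2026) | Our upper bound | Our lower bound |
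|---|---|---|---|
| TV | $SH^4$ | $H^2\min\{1+\beta,H\}$ | $H^3$ for $\beta\asymp H$ |
| $\chi^2$ | $S^2H^4(1+H/\beta)^2$ | $H^3(1+H/\beta)$ | $H^4/\beta$ |
| KL, general reference policy | $SH^2\beta^2e^{2H/\beta}$ | $H^2\beta(e^{H/\beta}-1)$ | $\beta^3e^{H/\beta}$ |
| KL, weak policy regularization | $SH^2\beta^2e^{2H/\beta}$ | $SH^4e^{H/(2\beta)}$ | $\beta^3e^{H/(2\beta)}$ |

Our contributions are the following.

- We give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt{\Lambda K})$, where $\Lambda$ is $C_{vr}SA$ times our table entry. At temperature $\eta$, the same algorithm has regret $\widetilde{\mathcal O}(\Lambda/\eta)$ for Shannon and KL regularization, and $\widetilde{\mathcal O}((AH\Lambda^2K/\eta)^{1/3})$ for Tsallis regularization.
- For the KL dynamics penalty and weak policy regularization, we reduce the earlier exponential factor to its fourth root. We also obtain a bound that needs no visitation assumption.
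- We prove lower bounds of the same three forms. They show that changing only the reference policy can square the exponential factor.

**Notations** We write $Pg=\sum_sP(s)g(s)$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The span of $g$ is $\max g-\min g$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms.

## 2. Most Related Work

**Online Robust MDPs** He et al. (2025) introduced $C_{vr}$ and proved a lower bound of order $\sqrt{C_{vr}K}$ without policy regularization. Ghosh et al. (2025) used variance-aware bonuses for constrained uncertainty sets. Gu et al. (2025) studied policy regularization in linear robust MDPs with a fail state.

**Fast Rates from Policy Regularization** Without robustness, fast rates are known for policy identification (Tiapkin et al., 2023) and for KL-regularized regret (Zhao et al., 2025). Sharp rates are known for bandits (Ji et al., 2026) and with a generative model (Liu, 2026a). Liu (2026a,b) also controls regularized suboptimality through errors accumulated along a path. Our setting adds a difficulty: the optimistic value and the value of the played policy have different worst-case kernels, and $C_{vr}$ controls only the latter.

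**Risk-Sensitive MDPs** Without policy regularization, the KL dynamics penalty gives the entropic risk criterion (Zhang et al., 2024a). Fei et al. (2021) obtained regret proportional to $e^{H/\beta}\sqrt K$. Essakine & Vernade (2026) showed that the optimal sample complexity is proportional to $e^{H/\beta}$, which corresponds to $e^{H/(2\beta)}\sqrt K$. Theorem 5.4 below goes under this barrier by using the visitation ratio.

**Techniques We Build On** We use the total-variance method of Azar et al. (2017), the monotone bonuses of Zhang et al. (2021), and the union bound over doubling profiles of Zhang et al. (2024b). Our Tsallis argument is related to the clipping of Simchowitz & Jamieson (2019). Appendix B uses an information relaxation in the sense of Brown et al. (2010). The hard instances extend the tree of Domingues et al. (2021), the rarely visited branch of He et al. (2025), and the rare failures used in entropic lower bounds.

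## 3. Preliminaries

**Doubly Regularized MDP** There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. Each triple $x=(h,s,a)$ has an unknown nominal transition law $P_x$. It also has a deterministic reward $r_x\in[0,1]$, revealed when $x$ is visited. For $\beta>0$ and $\mathrm D\in\{\mathrm{TV},\mathrm{KL},\chi^2\}$, define
$$\rho(P,V)=\min_{P'\in\Delta(\mathcal S)}\{P'V+\beta\,\mathrm D(P'\|P)\}.$$
Here $\mathrm{TV}(P'\|P)=\frac12\|P'-P\|_1$. The map $V\mapsto\rho(P,V)$ is monotone and concave, and it commutes with adding constants.

The policy regularizer is either
$$\Omega(p)=\eta\,\mathrm{KL}(p\,\|\,\tilde\pi_h(\cdot|s))\qquad\text{or}\qquad\Omega(p)=\tfrac\eta2\big(\|p\|_2^2-1/A\big).$$
The first is KL regularization toward a known reference policy $\tilde\pi$ of full support. A uniform $\tilde\pi$ gives Shannon regularization. The second is Tsallis regularization. We suppress the dependence of $\Omega$ on $(h,s)$.

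These are the regularizers of He et al. (2026), shifted to have minimum zero. The shift changes neither the regret nor the worst-case transitions. We set $\omega=\min\{H,\max_{h,s,p}\Omega(p)\}$.

**Dynamic Programming Principle** By He et al. (2026, Proposition 3.1), $V^\pi_{H+1}=0$ and
$$Q_h^\pi(s,a)=r_x+\rho(P_x,V^\pi_{h+1}),\qquad V_h^\pi(s)=\langle\pi_h(\cdot|s),Q_h^\pi(s,\cdot)\rangle-\Omega(\pi_h(\cdot|s)).$$
Maximizing over $\pi_h(\cdot|s)$ at each step gives $Q_h^*,V_h^*\in[0,H-h+1]$.

**Learning Goal** In episode $k$ the learner executes a Markov policy $\pi^k$ in the nominal environment. Its regret is $\mathrm{Regret}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_1)$.

## 4. Algorithm

Let $\iota=\ln(30S^2AHK/\delta)$ and
$$B=\begin{cases}\min\{1+\beta,H\}&\text{(TV)}\\ \beta(e^{H/\beta}-1)&\text{(KL)}\\ H+H^2/(4\beta)&(\chi^2).\end{cases}$$

> **Algorithm 1** Variance-aware RSPVI
>
> For $k=1,\dots,K$:
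> 1. Set $V^k_{H+1}=0$.
> 2. For $h=H,\dots,1$, compute $Q_h^k$ by (4.1), then $\pi_h^k$ and $V_h^k$ by (4.4).
> 3. Execute $\pi^k$ and record the trajectory.

The algorithm does not need to know $C_{vr}$.

### 4.1. Model Estimation

Let $n_x^k$ be the number of visits to $x$ before episode $k$, rounded down to a power of two, with $n_x^k=0$ if there were none. Let $\widehat P_x^k$ be the empirical law of the first $n_x^k$ transitions from $x$.

### 4.2. $Q$-function Estimation

Abbreviate $V=V^k_{h+1}$, $n=n_x^k$ and $\widehat P=\widehat P_x^k$. With $M=\min\{\max V,\ \min V+B-1\}$, set
$$Q_h^k(s,a)=\begin{cases}r_x+\min\{U,M\}&n\ge1,\\ 1+M&n=0.\end{cases}\tag{4.1}$$
The estimate $U$ is built from the dual functions
$$g_{\alpha,V}=\begin{cases}\min\{V,\min V+\beta\}&\text{(TV)}\\ \alpha+\beta-\beta e^{(\alpha-V)/\beta}&\text{(KL)}\\ \alpha+\beta-\beta\big[(1+\frac{\alpha-V}{2\beta})^+\big]^2&(\chi^2).\end{cases}$$

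**General Setting** With the grid $\Gamma=\{0,1/K,2/K,\dots,H\}$, take
$$U=\max_{\alpha\in\Gamma}\Big\{\widehat Pg_{\alpha,V}+\sqrt{2\,\mathrm{Var}_{\widehat P}(g_{\alpha,V})\,\iota/n}\Big\}+5B\iota/n.\tag{4.2}$$

**KL Setting with Weak Policy Regularization** Here we use an estimate that does not involve $B$, with the convention $-\ln0=\infty$:
$$U=-\beta\ln\big(\underline Pe^{-V/\beta}\big),\qquad \underline P(s')=\Big[\big(\widehat P(s')^{1/2}-(\iota/n)^{1/2}\big)^+\Big]^2.\tag{4.3}$$

### 4.3. Policy Update

As in RSPVI, $\pi_h^k(\cdot|s)$ is the maximizer in
$$V_h^k(s)=\max_{p\in\Delta(\mathcal A)}\{\langle p,Q_h^k(s,\cdot)\rangle-\Omega(p)\}.\tag{4.4}$$

## 5. Theoretical Results

**Definition 5.1** (Visitation measures). For each policy $\pi$, fix a minimizer $P_x^{w,\pi}$ in $\rho(P_x,V^\pi_{h+1})$. Let $\mathrm d_h^\pi$ and $\mathrm q_h^\pi$ be the laws of $s_h$ when $\pi$ is run under $P$ and under $P^{w,\pi}$, respectively.

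**Assumption 5.2** (Bounded visitation measure ratio). For all $\pi,h,s$, we have $\mathrm q_h^\pi(s)\le C_{vr}\,\mathrm d_h^\pi(s)$.

This is Assumption 5.3 of He et al. (2026).

**Theorem 5.3** (Regret upper bounds). *Suppose Assumption 5.2 holds, and let*
$$\Lambda=C_{vr}SAH^2(1+\omega)B.$$
*For each of the three divergences, all $\beta,\eta>0$, $K\ge1$ and $\delta\in(0,1)$, Algorithm 1 with (4.2) satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim\iota^4\begin{cases}\min\{\sqrt{\Lambda K},\ \Lambda/\eta\}&\text{(Shannon or KL)},\\ \min\{\sqrt{\Lambda K},\ (AH\Lambda^2K/\eta)^{1/3}\}&\text{(Tsallis)}.\end{cases}\tag{5.1}$$

Up to logarithms, the term $\sqrt{\Lambda K}$ alone improves the leading term of He et al. (2026) by a factor of at least $\sqrt{SH/(1+\omega)}\ge\sqrt{S/2}$. This holds for all nine pairs of regularizers and all parameter values. Their additive term, which is linear in $C_{vr}$, is gone.

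**Theorem 5.4** (A smaller exponent for the KL penalty). *Let $\mathrm D=\mathrm{KL}$, and suppose the policy regularization is weak in the sense that*
$$H\omega+\eta\big(H\ln(3S)+\iota\big)\le\beta\le H.\tag{5.2}$$
*With probability at least $1-\delta$, Algorithm 1 with (4.3) satisfies (5.1) with $\Lambda$ replaced by*
$$\Lambda'=C'S^2AH^4,\qquad C'=\min\{C_{vr}e^{H/(2\beta)},\ e^{H/\beta}\}.$$
*The bound with $C'=e^{H/\beta}$ does not require Assumption 5.2.*

The exponent halves for the following reason. Under a deterministic policy, two paths to the same state at step $h+1$ differ in reward by at most $h$. Two continuations from step $h$ differ by at most $H-h$. The adversary can therefore amplify a transition at step $h$ by at most a constant times $C_{vr}e^{\min\{h,H-h\}/\beta}$.

**Theorem 5.5** (Regret lower bounds). *There is an absolute constant $c_\star$ with the following property. Let $A$ be even, $S\ge8$, $C\ge4$, $H\ge c_\star\ln(CS)$ and $\eta\ln A\le1/32$. Consider the following cases.*

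| Case | Penalty | Range of $\beta$ | $H_0$ | $\underline\Lambda$ |
|---|---|---|---|---|
| (a) | TV | $H/8\le\beta\le H/4$ | $H$ | $CSAH^3$ |
| (b) | $\chi^2$ | $\beta\le H/(c_\star\ln C)$ | $H$ | $CSAH^4/\beta$ |
| (c) | KL | $c_\star\ln(CS)\le\beta\le H/(c_\star\ln C)$ | $\beta$ | $CSA\beta^3e^{H/(2\beta)}$ |
| (d) | KL | as in (c) | $\beta$ | $CSA\beta^3e^{H/\beta}$ |

*In (a)–(c) the policy regularizer is Shannon or Tsallis. In (d) it is KL, with a suitable reference policy satisfying $\omega\le H/\beta$. For every learner and every $K\ge\underline\Lambda/H_0^2$, some instance with $C_{vr}\le C$ has*
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim\frac1{\ln^3(SAH)}\begin{cases}\min\{\sqrt{\underline\Lambda K},\ \underline\Lambda/\eta\}&\text{(Shannon or KL)},\\ \min\{\sqrt{\underline\Lambda K},\ (AH_0\underline\Lambda^2K/\eta)^{1/3}\}&\text{(Tsallis)}.\end{cases}$$

In (a) and (b) we have $\Lambda\asymp\underline\Lambda$. In (d) we have $\Lambda/\underline\Lambda\lesssim(H/\beta)^3\le\ln^3K$. Theorem 5.3 is thus minimax optimal up to logarithms in these three cases.

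In (c) we have $\Lambda'/\underline\Lambda\lesssim SH\ln^3K$, so the exponent in Theorem 5.4 is optimal. Case (d) allows arbitrarily small $\eta$. The restriction on $\omega$ in (5.2) therefore cannot be dropped.

## 6. Conclusion

Policy regularization improves the regret of robust learning from $\sqrt K$ to polylogarithmic or $K^{1/3}$ growth, depending on the regularizer. Under the KL dynamics penalty, it also affects the exponential cost of robustness.

Several gaps remain. We do not prove optimality outside the ranges of Theorem 5.5, in particular for TV with $\beta\ll H$ or for large $\omega$. A factor $SH$ separates $\Lambda'$ from its lower bound. We also do not treat linear MDPs.

## A. Proof of Theorem 5.3

### A.1. Proof of the Main Result

Within an episode $k$, write $\pi,\bar Q,\bar V$ for $\pi^k,Q^k,V^k$. Set
$$G=H(1+\omega),\qquad R=\min\{B,H\},\qquad m_h=\min\bar V_h,$$
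$$E_h(s,a)=(\bar Q_h-Q_h^*)(s,a),\qquad E_h(s)=(\bar V_h-V_h^*)(s).$$
For $x=(h,s,a)$, put
$$\tilde P_x=P_x^{w,\pi},\qquad\kappa_x=\beta\,\mathrm D(\tilde P_x\|P_x),\qquad\xi_x=\bar Q_h(s,a)-r_x-\kappa_x-\tilde P_x\bar V_{h+1}.$$

Let $\mathbb E^k$ denote expectation over a path $x_1,\dots,x_H$ generated by $\pi$ and $\tilde P$, with the data held fixed. Let $\mathcal F_h=\sigma(x_1,\dots,x_h)$. We abbreviate $\xi_h=\xi_{x_h}$, and likewise for other quantities. The accumulated error is $X=\sum_h\xi_h^+$.

The policy penalties cancel in $\bar V-V^\pi$, so the Bellman equations give
$$(\bar Q_h-Q_h^\pi)(s_h,a_h)=\mathbb E^k\Big[\sum_{t\ge h}\xi_t\,\Big|\,\mathcal F_h\Big],\qquad(\bar V_1-V_1^\pi)(s_1)=\mathbb E^k\sum_h\xi_h.\tag{A.1}$$

**Lemma A.1** (Optimism). *The values of $\bar Q_h$ and $\bar V_h$ always lie in $[m_{h+1},m_{h+1}+R]\cap[0,H-h+1]$, and $\Omega(\pi_h(\cdot|s))\le\min\{\omega,R\}$. With probability at least $1-\delta/3$, we have $E\ge0$ in every episode.*

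**Lemma A.2** (Accumulated error). *With probability at least $1-2\delta/3$, for all $\tau\in(0,G]$,*
$$\sum_k\mathbb E^k\min\{X,X^2/\tau\}\lesssim\Lambda\iota^4/\tau.$$

**Lemma A.3** (Potential). *For Shannon or KL regularization, let $\psi(t)=\eta(1-e^{-t/\eta})$ and $\gamma=0$. For Tsallis regularization and any $\tau>0$, let $\psi(t)=\min\{t,\tau\}$ and $\gamma=A\tau^2/(2\eta)$. If $E\ge0$, then for all $y\ge0$,*
$$\psi(y+E_h(s))\ge\sum_a\pi_h(a|s)\,\psi(y+E_h(s,a))-\gamma.$$

*Proof of Theorem 5.3.* Work on the events of Lemmas A.1 and A.2, and let $\mathrm{reg}_k$ be the regret of episode $k$.

**The $\sqrt K$ bound.** Lemma A.1 gives $\mathrm{reg}_k\le G$. By (A.1),
$$\mathrm{reg}_k\le\mathbb E^kX\le\tau+\mathbb E^k\min\{X,X^2/\tau\}.$$
Hence $\mathrm{Regret}(K)\lesssim K\tau+\Lambda\iota^4/\tau$ for every $\tau>0$. Optimizing over $\tau$ gives $\iota^2\sqrt{\Lambda K}$.

**Cancelling the first-order error.** Let $\psi'\in[0,1]$ be the derivative of $\psi$, taken to be $\mathbb 1\{t\le\tau\}$ in the Tsallis case. Since $\tilde P_x$ is feasible in $\rho(P_x,V^*_{h+1})$, we have $E_h(s,a)\ge\xi_x+\tilde P_xE_{h+1}$. Concavity and monotonicity of $\psi$ give
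$$\tilde P_x\psi(E_{h+1})\le\psi(\tilde P_xE_{h+1})\le\psi(E_h(s,a))-\psi'(E_h(s,a))\,\xi_x.$$
Alternating this inequality with Lemma A.3 at $y=0$ yields
$$E_1(s_1)\ge\psi(E_1(s_1))\ge\mathbb E^k\sum_h\psi'(E_h(s_h,a_h))\,\xi_h-H\gamma.$$
Subtracting from (A.1), we get
$$\mathrm{reg}_k\le\mathbb E^k\sum_h\big(1-\psi'(E_h(s_h,a_h))\big)\xi_h^++H\gamma.\tag{A.2}$$

Next we claim that, for every $\tau>0$,
$$\mathbb E^k\sum_h\xi_h^+\min\{1,E_h(s_h,a_h)/\tau\}\le2\,\mathbb E^k\min\{X,X^2/\tau\}.\tag{A.3}$$
The steps with $\sum_{t\le h}\xi_t^+>\tau$ contribute at most $\mathbb E^k[X\mathbb 1\{X>\tau\}]$. For the other steps, use $E_h(s_h,a_h)\le\mathbb E^k[X|\mathcal F_h]$, which follows from (A.1). By the tower property, they contribute at most $\mathbb E^k[X\min\{X,\tau\}]/\tau$. This proves (A.3).

**Shannon and KL.** Take $\tau=\min\{\eta,H\}$. For $t\in[0,H]$ we have $1-\psi'(t)\le(\tau/\eta)\min\{1,t/\tau\}$. Then (A.2), (A.3) and Lemma A.2 give $\mathrm{Regret}(K)\lesssim\Lambda\iota^4/\eta$.

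**Tsallis.** Here $1-\psi'(t)\le\min\{1,t/\tau\}$, and $1-\psi'$ vanishes on $[0,H]$ when $\tau\ge H$. So for every $\tau>0$,
$$\mathrm{Regret}(K)\lesssim\Lambda\iota^4/\tau+KHA\tau^2/\eta.$$
Optimizing over $\tau$ completes the proof. ∎

### A.2. Proofs of the Technical Lemmas

The next lemma transfers the variance of the dual function to any other kernel. Its cost is a duality gap $\lambda$, which will later cancel.

**Lemma A.4** (Duality and variance). *Let $V\in[0,H]^S$, $\alpha\in[0,H]$ and $g=g_{\alpha,V}$.*

1. *The function $g$ is nondecreasing in $V$, has span at most $B$, and satisfies $Pg\le\rho(P,V)$. For some $\alpha\in\Gamma$, we have $Pg\ge\rho(P,V)-1/K$.*
2. *Let $\tilde P$ satisfy $\kappa=\beta\,\mathrm D(\tilde P\|P)<\infty$, and put $\lambda=\tilde PV+\kappa-Pg\ge0$. Then*
$$\mathrm{Var}_P(g)\lesssim\mathrm{Var}_{\tilde P}(V)+B(\kappa+\lambda).$$

*Proof.* **TV.** We have $\rho(P,V)=Pg$ by He et al. (2026, Lemma D.3), and part 1 follows. The function $g$ is a 1-Lipschitz function of $V$ with span at most $\min\{\beta,B\}$. Therefore
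$$\mathrm{Var}_P(g)\le P(g-\tilde Pg)^2\le\mathrm{Var}_{\tilde P}(g)+B\beta\,\mathrm{TV}(\tilde P\|P)\le\mathrm{Var}_{\tilde P}(V)+B\kappa.$$

**KL and $\chi^2$, part 1.** Let $f(w)=w\ln w-w+1$ for KL and $f(w)=(w-1)^2$ for $\chi^2$. Pointwise,
$$g=\min_{w\ge0}\{\alpha+w(V-\alpha)+\beta f(w)\}.\tag{A.4}$$
The minimizer is $u=e^{(\alpha-V)/\beta}$ for KL and $u=(1+\frac{\alpha-V}{2\beta})^+$ for $\chi^2$.

Thus $Pg\le\rho(P,V)$, with equality when $Pu=1$. This happens for some $\alpha\in[\min V,\max V]$. Since $\partial_\alpha g=1-u\le1$, rounding that $\alpha$ down to $\Gamma$ loses at most $1/K$.

Also, $\partial_Vg=u\ge0$ is nondecreasing in $\alpha$. The span is therefore largest for $\alpha=H$ and $V$ ranging over $[0,H]$, where it equals $B$.

**Part 2 for $\beta\ge H$.** Let $w=\tilde P/P$. We use the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, which gives $P(\sqrt w-1)^2\le\mathrm{KL}\le\chi^2$. Since $u\le e$ and $1\le2w+2(\sqrt w-1)^2$,
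$$\mathrm{Var}_P(g)\le e^2P(V-\tilde PV)^2\le2e^2\big(\mathrm{Var}_{\tilde P}(V)+H^2\kappa/\beta\big).$$
Finally, $H^2/\beta\le H\le B$.

**Part 2 for $\beta<H$.** For KL,
$$\lambda=\beta P[w\ln(w/u)-w+u]\ge\beta P(\sqrt w-\sqrt u)^2.$$
Hence $\beta P(\sqrt u-1)^2\le2(\kappa+\lambda)$, and
$$\mathrm{Var}_P(g)\le\beta^2P(u-1)^2\le4\beta^2e^{H/\beta}P(\sqrt u-1)^2\lesssim B(\kappa+\lambda).$$
For $\chi^2$, strong convexity in (A.4) gives $\lambda\ge\beta P(w-u)^2$. Hence $\beta P(u-1)^2\le2(\kappa+\lambda)$. Since $u+1\le5H/(2\beta)$,
$$\mathrm{Var}_P(g)\le\beta^2P(u^2-1)^2\lesssim H^2P(u-1)^2\lesssim B(\kappa+\lambda).\qquad∎$$

From now on, draw $K$ independent samples from each $P_x$ in advance. The $j$-th visit to $x$ reveals the $j$-th sample.

*Proof of Lemma A.1.* We use backward induction for the ranges. By Lemma A.4 and $B\iota/n\ge1/K$, we have $U\ge\rho(\widehat P,\bar V_{h+1})\ge m_{h+1}$. The clipping in (4.1) gives the upper bounds on $\bar Q_h$.

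Since $\min\Omega=0$, the value $\bar V_h(s)$ lies between the minimum and maximum of $\bar Q_h(s,\cdot)$. For the same reason, $\Omega(\pi_h(\cdot|s))$ is at most the span of $\bar Q_h(s,\cdot)$.

For optimism, fix for each $x$ an $\alpha\in\Gamma$ such that $g^*=g_{\alpha,V^*_{h+1}}$ satisfies $P_xg^*\ge\rho(P_x,V^*_{h+1})-1/K$. By Lemma D.1, with probability at least $1-\delta/3$, for all $x$ and $n\ge1$,
$$\rho(P_x,V_{h+1}^*)\le\widehat Pg^*+\sqrt{2\mathrm{Var}_{\widehat P}(g^*)\iota/n}+4B\iota/n.$$

Suppose $\bar V_{h+1}\ge V^*_{h+1}$, and let $g=g_{\alpha,\bar V_{h+1}}$. Then $g-g^*$ is nonnegative with span at most $2B$, so $\mathrm{Var}_{\widehat P}(g-g^*)\le2B\,\widehat P(g-g^*)$. The triangle inequality for standard deviations and the AM–GM inequality give
$$\sqrt{2\mathrm{Var}_{\widehat P}(g^*)\iota/n}\le\sqrt{2\mathrm{Var}_{\widehat P}(g)\iota/n}+\widehat P(g-g^*)+B\iota/n.$$
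Hence $\rho(P_x,V^*_{h+1})\le U$.

We also have $\rho(P_x,V_{h+1}^*)\le M$. Indeed, $M=\max\bar V_{h+1}$ if $B\ge H$. Otherwise the penalty is TV with $B-1=\beta$, and $\rho(P,V)\le\min\{\max V,\min V+\beta\}$. Thus $\bar Q_h\ge Q_h^*$, and so $\bar V_h\ge V_h^*$. ∎

**Lemma A.5** (Concentration). *Each of the following holds with probability at least $1-\delta/3$.*

1. *For every $x$, we have $\sum_k\mathrm d^k(x)/(n_x^k\vee1)\lesssim\iota$, where $\mathrm d^k(x)=\mathrm d_h^{\pi^k}(s)\pi_h^k(a|s)$. This holds for any learner.*
2. *There are numbers $Z_x\ge0$ with $\sum_xZ_x\lesssim HSA\iota^2$ such that, whenever $n=n_x^k\ge1$, $\alpha\in\Gamma$ and $g=g_{\alpha,V^k_{h+1}}$,*
$$(\widehat P_x^k-P_x)g\le\sqrt{\frac{2\mathrm{Var}_{P_x}(g)Z_x}{n}}+\frac{BZ_x}n,\qquad\widehat P_x^k(g-P_xg)^2\le2\mathrm{Var}_{P_x}(g)+\frac{B^2Z_x}n.\tag{A.5}$$

*Proof.* At most $n\vee1$ visits to $x$ occur while $n_x^k=n$. So $\sum_k\mathbb 1\{x\text{ is visited in episode }k\}/(n_x^k\vee1)\le2+\log_2K$. Part 1 follows from Lemma D.2 and a union bound.

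For part 2, call the array $(n_x^k)_{x,k}$ the profile. It is determined by the first episode in which each $x$ reaches each power of two. There are thus at most $(K+1)^{HSA(1+\log_2K)}$ profiles.

Fix one of them, and run the backward recursions with these prescribed sample sizes. Then $V_{h+1}^k$ depends only on the samples at steps after $h$. Let $Z_x$ be the least nonnegative number satisfying (A.5) for all $k$ and $\alpha$.

Given the samples at steps after $h$, the variables $Z_x$ at step $h$ are independent. For a single pair $(k,\alpha)$, Bernstein's inequality and Lemma D.2 show that the least admissible value exceeds $t$ with probability at most $2e^{-t}$. The conditional expectation of $e^{Z_x/2}$ is therefore at most $3K|\Gamma|$.

Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\tfrac12\sum_xZ_x\Big)\le(3K|\Gamma|)^{HSA}.$$
Markov's inequality and a union bound give $\sum_xZ_x\lesssim HSA\iota^2$ for all profiles at once. This includes the profile that actually occurs. ∎

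*Proof of Lemma A.2.* Work on both events of Lemma A.5. In episode $k$, put $z_x=(Z_x+\iota)/(n_x^k\vee1)$ and $\mathcal Z=\sum_hz_h$.

**Step 1: one transition.** Suppose $n_x^k\ge1$. Let $g$ attain the maximum in (4.2), and let $\lambda$ be its duality gap for $\tilde P_x$. By (A.5), for an absolute constant $c$,
$$\xi_x\le U-P_xg-\lambda\le c\sqrt{z_x\mathrm{Var}_{P_x}(g)}+cBz_x-\lambda.$$
Insert Lemma A.4(2). The gap cancels, because $c'\sqrt{Bz_x\lambda}-\lambda\le c'^2Bz_x/4$ for any $c'$. We obtain
$$\xi_x^+\lesssim\sqrt{z_x\big(\mathrm{Var}_{\tilde P_x}(\bar V_{h+1})+B\kappa_x\big)}+Bz_x.\tag{A.6}$$
This also holds when $n_x^k=0$, since Lemma A.1 always gives $\xi_x\le B$.

**Step 2: total penalty.** For each $h$,
$$\mathbb E^k\Big[\sum_{t\ge h}(r_t+\kappa_t)\,\Big|\,\mathcal F_h\Big]\le Q_h^\pi(s_h,a_h)+H\omega\le G.$$
By Lemma D.3, $\sum_h(r_h+\kappa_h)\le2G\iota$ outside a set of paths of probability $2e^{-\iota}$.

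**Step 3: total variance.** Let $Y_h=\bar Q_h(s_h,a_h)-m_{h+1}\in[0,R]$, $Y_{H+1}=0$ and $v_h=\mathrm{Var}(Y_{h+1}|\mathcal F_h)$. For $h<H$, averaging $Y_{h+1}$ over $a_{h+1}$ gives
$$\bar V_{h+1}(s_{h+1})+\Omega(\pi_{h+1}(\cdot|s_{h+1}))-m_{h+2}.$$
Since $0\le\Omega\le\min\{\omega,R\}$ and $m_{h+2}\le m_{h+1}$, it follows that
$$\mathrm{Var}_{\tilde P_h}(\bar V_{h+1})\le2v_h+2\omega R,\qquad Y_h-\mathbb E^k[Y_{h+1}|\mathcal F_h]\le r_h+\kappa_h+\xi_h^+.$$
Both inequalities also hold for $h=H$. Using $\sum_hY_{h+1}^2\le\sum_hY_h^2$, we get
$$\sum_hv_h\le\sum_h\big(\mathbb E^k[Y_{h+1}^2|\mathcal F_h]-Y_{h+1}^2\big)+2R\sum_h(r_h+\kappa_h+\xi_h^+).$$
The martingale increments are bounded by $R^2$ and have conditional variances at most $4R^2v_h$. By Lemma D.2, their sum is at most $\frac12\sum_hv_h+8R^2\iota$, except with probability $e^{-\iota}$.

Combine this with Step 2, and use $R\le\min\{B,G\}$ and $H\omega\le G$. With path probability at least $1-3e^{-\iota}$,
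$$\sum_h\big(\mathrm{Var}_{\tilde P_h}(\bar V_{h+1})+B\kappa_h\big)\lesssim B(G\iota+X).$$

**Step 4: summation.** On these paths, (A.6) and Cauchy–Schwarz give $X\lesssim\sqrt{B\mathcal Z(G\iota+X)}+B\mathcal Z$. Hence
$$X\lesssim\sqrt{BG\iota\mathcal Z}+B\mathcal Z.$$
If $B\mathcal Z\le G\iota$, then $X^2\lesssim BG\iota\mathcal Z$. Otherwise $X\lesssim B\mathcal Z$. In both cases, $\min\{X,X^2/\tau\}\lesssim BG\iota\mathcal Z/\tau$ for $\tau\le G$.

On the remaining paths $X\le HB$. Over all episodes they contribute at most $3KHBe^{-\iota}\le B\le\Lambda/\tau$. Finally, Assumption 5.2 and Lemma A.5 give
$$\sum_k\mathbb E^k\mathcal Z\le C_{vr}\sum_x(Z_x+\iota)\sum_k\frac{\mathrm d^k(x)}{n_x^k\vee1}\lesssim C_{vr}HSA\iota^3.$$
The lemma follows because $\Lambda=C_{vr}HSA\cdot BG$. ∎

*Proof of Lemma A.3.* For KL regularization, $\pi_h(a|s)=\tilde\pi_h(a|s)e^{(\bar Q_h(s,a)-\bar V_h(s))/\eta}$ and $e^{V_h^*(s)/\eta}=\sum_a\tilde\pi_h(a|s)e^{Q_h^*(s,a)/\eta}$. Therefore
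$$e^{-E_h(s)/\eta}=\sum_a\pi_h(a|s)e^{-E_h(s,a)/\eta},$$
and the claim holds with equality.

For Tsallis regularization, let $p=\pi_h(\cdot|s)$, $p^*=\pi_h^*(\cdot|s)$ and $t=(\tau-y)^+$. Put $F=\min\{E_h(s,\cdot),t\}$. Strong concavity in (4.4) gives
$$E_h(s)\ge\langle p^*,E_h(s,\cdot)\rangle+\tfrac\eta2\|p^*-p\|_2^2\ge\langle p,F\rangle-\frac{\|F\|_2^2}{2\eta}\ge\langle p,F\rangle-\gamma.$$
Also $t\ge\langle p,F\rangle$. The claim follows because $\psi(y+v)=\min\{y,\tau\}+\min\{v,t\}$ for $v\ge0$. ∎

## B. Proof of Theorem 5.4

We keep the notation $\pi,\bar Q,\bar V,E,G$. Condition (5.2) gives $\max\Omega=\omega<1$, $\eta\le1$ and $G\le2H$.

**Step 1: one transition.** The Chernoff bound gives $\mathbb P(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-nt^2}$ for a Bernoulli sample mean. So with probability at least $1-\delta/3$, for all $x$ and $n\ge1$, entrywise
$$P_x-4\sqrt{P_x\iota/n}\le\underline P\le P_x.$$
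Work on this event and on that of Lemma A.5(1). Define
$$\varepsilon_x=\bar Q_h(s,a)-r_x-\rho(P_x,\bar V_{h+1}),\qquad w_x=e^{(\rho(P_x,\bar V_{h+1})-\bar V_{h+1})/\beta},\qquad\bar P_x=w_xP_x.$$
The kernel $\bar P_x$ is the minimizer in $\rho(P_x,\bar V_{h+1})$. Let $w_x^{\max}\ge1$ be the maximum of $w_x$ on the support of $P_x$.

Since $\underline P\le P_x$, we have $\varepsilon_x\ge0$. For visited $x$, we have $1-e^{-\varepsilon_x/\beta}\le(P_x-\underline P)w_x$. By Cauchy–Schwarz and $P_xw_x=1$,
$$(1-e^{-\varepsilon_x/\beta})^2\le16S\iota\,w_x^{\max}/(n_x^k\vee1).\tag{B.1}$$
This is trivial for unvisited $x$. Concavity of $\rho$ also gives
$$E_h(s,a)\ge\varepsilon_x+\bar P_xE_{h+1}.\tag{B.2}$$
In particular, $E\ge0$.

**Step 2: reduction to deterministic policies.** Let $\phi_x=\bar Q_h(s,a)-\bar V_h(s)$. Then $\phi_x\le\omega$ and $\sum_a\pi_h(a|s)\phi_x=\Omega(\pi_h(\cdot|s))$.

Draw a deterministic policy $\sigma$ by sampling $\sigma_h(s)\sim\pi_h(\cdot|s)$ independently for all $(h,s)$. Define $W_{H+1}^\sigma=0$ and
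$$W_h^\sigma(s)=r_x-\phi_x+\rho(P_x,W_{h+1}^\sigma),\qquad x=(h,s,\sigma_h(s)).$$
Independence, Jensen's inequality and backward induction give $\mathbb E_\sigma W_h^\sigma\le V_h^\pi$.

Let $\mathbb P^\sigma$ and $\bar{\mathbb Q}^\sigma$ be the path laws of $\sigma$ under $P$ and $\bar P$. Let $\mathbb Q^\sigma$ be the probability law proportional to $e^{-\sum_h(r_h-\phi_h)/\beta}\,\mathbb P^\sigma$. Put
$$X=\sum_h\varepsilon_h,\qquad Y=1-e^{-X/\beta},\qquad J=(\bar V_1-W_1^\sigma)(s_1)\le G.$$
Telescoping the product of the weights $w_x$ gives
$$d\bar{\mathbb Q}^\sigma=e^{(J-X)/\beta}\,d\mathbb Q^\sigma,\qquad\text{and hence}\qquad\mathbb E_{\mathbb Q^\sigma}Y=1-e^{-J/\beta}.\tag{B.3}$$

**Step 3: regret in terms of $Y$.** Let $y_k=\mathbb E_\sigma\mathbb E_{\mathbb Q^\sigma}Y^2$. Since $0\le J\le2H$ and $\beta\le H$, (B.3) implies $J\lesssim H\,\mathbb E_{\mathbb Q^\sigma}Y$. Thus
$$\mathrm{reg}_k\le\mathbb E_\sigma J\lesssim H\sqrt{y_k}.\tag{B.4}$$

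Take $\psi$ and $\gamma$ from Lemma A.3, with $\tau=\eta$ for Shannon or KL and any $\tau\le H$ for Tsallis. Apply Lemma A.3 with $y=\sum_{t<h}\varepsilon_t$, then (B.2) and Jensen's inequality, for $h=1,\dots,H$. The average of $\bar{\mathbb Q}^\sigma$ is the path law of $\pi$ under $\bar P$, so this gives $E_1(s_1)\ge\mathbb E_\sigma\mathbb E_{\bar{\mathbb Q}^\sigma}\psi(X)-H\gamma$. Therefore
$$\mathrm{reg}_k\le\mathbb E_\sigma\big[J-\mathbb E_{\bar{\mathbb Q}^\sigma}\psi(X)\big]+H\gamma.$$

If $J>\beta$, then $\mathbb E_{\mathbb Q^\sigma}Y\ge1/2$, and the bracket is at most $4G\,\mathbb E_{\mathbb Q^\sigma}Y^2$.

If $J\le\beta$, use $J\le\beta(e^{J/\beta}-1)$, $X\ge\beta Y$ and $t-t^2/\tau\le\psi(t)\le t$. By (B.3), the bracket is at most
$$e^{J/\beta}\,\mathbb E_{\mathbb Q^\sigma}\big[\beta Y-(1-Y)\psi(\beta Y)\big]\le e\,(\beta+\beta^2/\tau)\,\mathbb E_{\mathbb Q^\sigma}Y^2.$$
Combining the two cases,
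$$\mathrm{reg}_k\lesssim H^2y_k/\tau+H\gamma.\tag{B.5}$$

**Step 4: amplification of a transition.** Let $\mathbb Q_0^\sigma$ be the probability law proportional to $e^{-\sum_hr_h/\beta}\,\mathbb P^\sigma$. The worst-case path law of $\sigma$ has the same form, with $r_h$ reduced by the policy penalty. The two laws therefore differ by a factor of at most $e^{H\omega/\beta}\le e$. So the state marginals of $\mathbb Q_0^\sigma$ are at most $eC_{vr}$ times those of $\mathbb P^\sigma$.

Let $W^0_h\in[0,H-h+1]$ be the robust value of $\sigma$ without the policy penalty. The density of $(x_1,\dots,x_h,s_{h+1})$ under $\mathbb Q_0^\sigma$, relative to $\mathbb P^\sigma$, is
$$\exp\Big(\big[W^0_1(s_1)-\textstyle\sum_{t\le h}r_t-W^0_{h+1}(s_{h+1})\big]/\beta\Big).$$
This gives three bounds on the ratio of the probabilities of $\{x_h=x,\ s_{h+1}=s'\}$.

- The density is always at most $e^{H/\beta}$.
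- Let $h\le H/2$. Among paths ending at $s'$, the density varies by a factor of at most $e^{h/\beta}$, and its average is at most $eC_{vr}$. So the ratio is at most $eC_{vr}e^{h/\beta}$.
- Let $h>H/2$. The last transition multiplies the density by at most $e^{(H-h)/\beta}$. So the ratio is at most $eC_{vr}e^{(H-h)/\beta}$.

In all cases the ratio is at most $eC'$.

We next compare $\mathbb Q^\sigma$ with $\mathbb Q_0^\sigma$. We claim that, with probability at least $1-e^{-\iota}$ over $\sigma$,
$$\sum_h\max_s\phi^-_{(h,s,\sigma_h(s))}\le\eta\big(H\ln(3S)+\iota\big).$$
For Shannon or KL, $\mathbb E_\sigma e^{-\phi/\eta}=1$ at each state. So $\mathbb E_\sigma\max_se^{\phi^-/\eta}\le1+S$, and the claim follows from independence across steps and Markov's inequality. For Tsallis, every action in the support maximizes $\bar Q_h(s,a)-\eta\pi_h(a|s)$, so $\phi\ge-\eta$ surely.

For such $\sigma$, condition (5.2) shows that $\sum_h\phi_h$ varies by at most $\beta$ across paths. Hence $\mathbb Q^\sigma\le e\,\mathbb Q_0^\sigma$, and
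$$\mathbb Q^\sigma(x_h=x,\ s_{h+1}=s')\le e^2C'\,\mathbb P^\sigma(x_h=x)P_x(s').\tag{B.6}$$

**Step 5: summation.** Let $X_{>h}=\sum_{t>h}\varepsilon_t$. Then $Y=\sum_h(1-e^{-\varepsilon_h/\beta})e^{-X_{>h}/\beta}$, so
$$Y^2\le H\sum_h(1-e^{-\varepsilon_h/\beta})^2e^{-X_{>h}/\beta}.$$
By (B.3), the measure $e^{-X_{>h}/\beta}d\mathbb Q^\sigma$ has a density relative to $\bar{\mathbb Q}^\sigma$ that depends only on $x_1,\dots,x_h$. Under this measure, $s_{h+1}$ therefore has conditional law $\bar P_{x_h}$. If $s'$ attains $w_x^{\max}$, it follows that
$$\mathbb E_{\mathbb Q^\sigma}\big[\mathbb 1\{x_h=x\}e^{-X_{>h}/\beta}\big]\,w_x^{\max}P_x(s')\le\mathbb Q^\sigma(x_h=x,\ s_{h+1}=s').$$
Combine this with (B.1) and (B.6), and average over $\sigma$, using $Y\le1$ for the exceptional $\sigma$. The result is
$$y_k\lesssim C'HS\iota\sum_x\frac{\mathrm d^k(x)}{n_x^k\vee1}+e^{-\iota}.$$
Lemma A.5(1) now gives $H^2\sum_ky_k\lesssim\Lambda'\iota^2$.

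Summing (B.4) with Cauchy–Schwarz gives the $\sqrt K$ bound. Summing (B.5) gives $\mathrm{Regret}(K)\lesssim\Lambda'\iota^2/\tau+KH\gamma$. For Tsallis this is also true when $\tau>H$, since then $KH\gamma\gtrsim KG$. Choosing $\tau$ as in Appendix A.1 completes the proof. ∎

## C. Proof of Theorem 5.5

### C.1. Hard Instances

Let $m=\lfloor\log_2C\rfloor$ and $d=\lfloor\log_2(S-3)\rfloor$, and choose the remaining parameters as follows.

| Case | $\ell$ | $L$ | $L_0$ | $p_0$ |
|---|---|---|---|---|
| (a) | $\lfloor\beta/8\rfloor$ | $\ell$ | $\lceil2\beta\rceil$ | $1/2$ |
| (b) | $\lfloor H/8\rfloor$ | $\ell$ | $2\ell$ | $\beta/L$ |
| (c) | $\lfloor\beta\rfloor$ | $\lfloor H/2\rfloor-2\ell$ | $L+\ell$ | $e^{-L/\beta}$ |
| (d) | $\lfloor\beta\rfloor$ | $H-4\ell$ | $2\ell$ | $e^{-L/\beta}$ |

Taking $c_\star$ large makes $\ell/(m+d+1)$ as large as needed. It also ensures $m+L_0+d+\ell+1+L\le H$, and $L\ge2m\beta$ in (b)–(d). With constants independent of $c_\star$, we have $\ell\asymp H_0$ and $\underline\Lambda\asymp CSA\ell^3/p_0$.

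There are three absorbing states: good $\mathsf g$, bad $\mathsf b$, and a sink $\mathsf z$. A *$p$-lottery* moves to $\mathsf b$ with probability $p$ and to $\mathsf g$ otherwise. Unless stated otherwise, rewards are zero, all actions have the same effect, and the reference policy is uniform. An episode has five phases.

1. **Entry ($m$ steps).** In each of the first $m-1$ steps, a fair coin either sends the process to $\mathsf g$ or lets it continue. At step $m$, a fair coin sends it to $\mathsf b$ or to the track.
2. **Track ($L_0$ steps).** The track leads deterministically to the root of a tree. During these steps, $\mathsf g$ and $\mathsf b$ both pay 1.
3. **Tree ($d$ steps).** Actions 1 and 2 pay $\eta$ and lead to the left and right child. The other actions lead left.
4. **Corridors ($\ell+1$ steps).** Each leaf starts a corridor. In each of its first $\ell$ steps, half of the actions wait and pay $\Omega$ of the uniform law on that half. The other actions are *arms*, and each draws a lottery. In the last step, every action pays $r_{\rm exit}\in[0,2\eta]$ and draws a $p_0$-lottery.
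5. **Payoff.** The state $\mathsf g$ pays 1 in the last $L$ steps of the episode.

A state that is nominally unreachable at a step is *idle* at that step. It pays the reward of $\mathsf g$ and moves to $\mathsf g$.

Let $\mu(p)$ be the robust value of a $p$-lottery with values $0$ at $\mathsf b$ and $L$ at $\mathsf g$, and let $\mu_0=\mu(p_0)$. There are $N=2^d\ell A/2\asymp SA\ell$ arms. An instance is indexed by a set $I$ of arms. Arms in $I$ use a probability $p_1$ with $\mu(p_1)=\mu_0+\epsilon$, and the others use $p_0$.

In case (d) only, we modify the track. Action 1 continues and has reference mass $e^{-\mu_0/(\eta L_0)}$. The other actions share the remaining mass equally and lead to $\mathsf z$. Since $\mu_0\in[L-\beta\ln2,L]$, we have $1\le\mu_0/L_0\le H/\beta$. Hence $\omega\le H/\beta$.

The *inner problem* is the ordinary regularized MDP that starts at the tree root, or at the start of the track in case (d). It ends with payoff $\mu(p)$ at a $p$-lottery and with payoff 0 at $\mathsf z$. Let $\mathcal V^\pi(I)$ be the value of $\pi$ in this problem, and let $\mathcal V(I)$ be the optimal value. If $\nu_i^\pi$ is the probability that $\pi$ pulls arm $i$ there, then
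$$\mathcal V^\pi(I)=\mathcal V^\pi(\emptyset)+\epsilon\sum_{i\in I}\nu_i^\pi.\tag{C.1}$$
The rewards in the tree and corridors total at most $\ell/2$.

We put each arm in $I$ independently with probability $\theta\le1/2$, and define
$$\mathcal R=\mathbb E\sum_k\big(\mathcal V(I)-\mathcal V^{\pi^k}(I)\big).$$

### C.2. Proof of the Main Result

**Lemma C.1** (Reduction). *Let $\epsilon\le\ell/16$. Then $p_1$ exists, and the Bernoulli divergence satisfies $\mathrm{kl}(p_0,p_1)\le256p_0\epsilon^2/\ell^2$. Every instance has $C_{vr}\le C$, for any choice of worst-case transitions. Moreover, $\mathbb E\,\mathrm{Regret}(K)\ge\mathcal R/4$.*

**Lemma C.2** (Large gaps). *Let $\epsilon_0=2\eta[(d+1)\ln A+2+\ln(1+\ell)]$. For $\epsilon\in[\epsilon_0,\ell/16]$, some choice of $\theta$ and $r_{\rm exit}$ gives $\mathcal R\gtrsim\min\{K\epsilon,\underline\Lambda/\epsilon\}$.*

**Lemma C.3** (Small gaps). *For Tsallis regularization and $\epsilon\le\eta/d$, some choice of $\theta$ and $r_{\rm exit}$ gives $\mathcal R\gtrsim\min\{K\epsilon,\ KA\ell\epsilon^2/\eta,\ \underline\Lambda/\epsilon\}$.*

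*Proof of Theorem 5.5.* We have $\epsilon_0\le\ell/16$ and $\epsilon_0\lesssim\eta\ln^2(SAH)$. Put $\epsilon_1=\sqrt{\underline\Lambda/K}\lesssim\ell$. Apply Lemma C.2 at the point of $[\epsilon_0,\ell/16]$ nearest to $\epsilon_1$. This gives
$$\mathcal R\gtrsim\min\{\sqrt{\underline\Lambda K},\ \underline\Lambda/\epsilon_0\}.\tag{C.2}$$
Together with Lemma C.1, this proves the Shannon and KL claims.

For Tsallis, suppose first that $\epsilon_1>\eta/d$. Then $\epsilon_0\lesssim\epsilon_1\ln^3(SAH)$, and (C.2) suffices. Otherwise take
$$\epsilon=\max\big\{\epsilon_1,\ (\eta\epsilon_1^2/(A\ell))^{1/3}\big\}\le\eta/d.$$
Lemma C.3 gives $\mathcal R\gtrsim\underline\Lambda/\epsilon=\min\{\sqrt{\underline\Lambda K},(A\ell\underline\Lambda^2K/\eta)^{1/3}\}$. In each case, some instance has regret at least the prior average. ∎

### C.3. Proofs of the Technical Lemmas

*Proof of Lemma C.1.* **Lotteries.** For $p\le p_0$, direct minimization gives
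$$\mu(p)=\begin{cases}L(1-p)&\text{(TV)}\\ L(1-p)-L^2p(1-p)/(4\beta)&(\chi^2)\\ -\beta\ln\big(p+(1-p)p_0\big)&\text{(KL)}.\end{cases}$$
In each case $-\mu'(p)\ge\ell/(8p_0)$. So $p_1=p_0(1-y)$ for some $y\le8\epsilon/\ell\le1/2$, and
$$\mathrm{kl}(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le4p_0y^2.$$

**Visitation ratio for KL and $\chi^2$.** The adversary cannot create new transitions. Whenever they are reachable, the entry states, the first track state, $\mathsf g$ and $\mathsf b$ have nominal probability at least $2^{-m}\ge1/C$. Every other reachable state is reached from the first track state through deterministic transitions, so it has the same ratio as that state.

**Visitation ratio for TV.** A minimizer removes mass from $s$ and adds mass to $s'$ only if $V(s)-V(s')\ge\beta$. Otherwise, moving a little mass back would lower the objective. Note that $H\omega\le\beta/4$.

From the tree root onward, every $V_h^\pi$ takes values in $[-(H-h+1)\omega,\beta/4]$. Transitions into these steps are therefore unchanged.

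For earlier steps, let $D_h$ be the largest value of $V_h^\pi(s)-V_h^\pi(u)$ over all states $s$ and all $u$ that are idle or equal to $\mathsf g$. Such states $u$ have the largest reward and move to $\mathsf g$. The formula $\rho(P,V)=P\min\{V,\min V+\beta\}$ then gives $D_h\le D_{h+1}+\omega$. Hence $D_h\le\beta/2$, and no mass is ever moved to an idle state.

All other states up to the tree root have nominal probability at least $1/C$, as do $\mathsf g$ and $\mathsf b$ afterward. Tree and corridor states inherit the ratio of the root.

**Regret transfer.** Let $F(v)$ be the optimal initial value when the starting state of the inner problem is assigned the value $v$. Then $V_1^*(s_1)=F(\mathcal V(I))$. By monotonicity, $V_1^\pi(s_1)\le F(\mathcal V^\pi(I))$. It suffices to show that $F$ has slope at least $1/4$ between these two arguments.

For TV, both arguments lie in $[-\beta/4,\beta/4]$. Going backward along the track, the track keeps the value $v$. The value of $\mathsf b$ starts at 0 and follows $y\mapsto1+\min\{y,v+\beta\}$. After $L_0$ steps it equals $v+\beta+1$. The value of $\mathsf g$ and of the idle states lies between that of $\mathsf b$ and $v+\beta+1$, so it is the same. Every value at step $m+1$ is thus $v$ plus a constant, and $F$ has slope 1.

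For KL and $\chi^2$, we have $\mathcal V(I)\le L_0$. In case (d) this follows from the soft Bellman equation on the track,
$$e^{\mathcal V(I)/\eta}=e^{(\mathcal V_{\rm root}(I)-\mu_0)/\eta}+1-e^{-\mu_0/\eta},\tag{C.3}$$
where $\mathcal V_{\rm root}$ is the optimal value at the tree root.

Write $F=F_2\circ F_1$, where $F_1$ is the last entry step. Both maps are concave and nondecreasing. Since $F_1(v)\le(v+L_0)/2$, with equality at $L_0$, the slope of $F_1$ on $(-\infty,L_0]$ is at least $1/2$.

Next, $F_2(L_0+L)=L_0+L$. Forcing a fair coin costs at most $\beta$, so $F_2(L_0)\le L_0+m\beta\le L_0+L/2$. The slope of $F_2$ on $(-\infty,L_0]$ is therefore also at least $1/2$. ∎

Let $T_i=\sum_k\nu_i^{\pi^k}$ and $\bar T=\frac1N\sum_i\mathbb E[T_i\mid i\notin I]$.

**Lemma C.4** (Testing). *Suppose that $\mathcal V(I)-\mathcal V(\emptyset)\le b|I|$ for all $I$, and that $\mathbb E\mathcal V(I)-\mathcal V(\emptyset)\ge b\theta N/32$. Then*
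$$\mathcal R\gtrsim Kb\theta N\qquad\text{or}\qquad\bar T\gtrsim\min\{Kb/\epsilon,\ \underline\Lambda/(N\epsilon^2)\}.$$

*Proof.* Let $t=Kb/(64\epsilon)$ and $\mathcal T=\{i:T_i\ge t\}$. By (C.1),
$$\sum_k\mathcal V^{\pi^k}(I)\le K\mathcal V(I\cap\mathcal T)+\epsilon t|I|.$$
Hence $\mathcal R\ge Kb\,(\theta N/64-\mathbb E|I\cap\mathcal T|)$.

Arm $i$ is pulled in episode $k$ with probability $2^{-m}\nu_i^{\pi^k}$. By the chain rule and convexity, the divergence between the laws of the history given $i\notin I$ and given $i\in I$ is at most $\zeta\,\mathbb E[T_i\mid i\notin I]$. Here $\zeta=2^{-m}\mathrm{kl}(p_0,p_1)\lesssim N\epsilon^2/\underline\Lambda$. The inequalities of Markov, Pinsker and Jensen give
$$\mathbb E|I\cap\mathcal T|\le\theta N\Big(\bar T/t+\sqrt{\zeta\bar T/2}\Big).$$
If the parenthesis is at most $1/128$, the first alternative holds. Otherwise the second holds. ∎

*Proof of Lemma C.2.* Take $r_{\rm exit}=0$, $\theta=1/N$ and $b=\epsilon$.

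With $I=\emptyset$, a corridor has value at most $\mu_0+\eta(1+\ln(1+\ell))$. For Shannon this follows from the recursion $e^{V_h/\eta}=e^{V_{h+1}/\eta}+\frac12e^{\mu_0/\eta}$. For Tsallis it follows from (C.4) below with $\epsilon=0$ and monotonicity in $r_{\rm exit}$. The tree adds at most $\eta d$.

If $I\ne\emptyset$, go deterministically to a corridor containing an arm of $I$, wait uniformly, and pull that arm. From the root this earns at least $\mu_0+\epsilon+\eta d-(d+1)\eta\ln A$.

In case (d), (C.3) places $\mathcal V$ between $\mathcal V_{\rm root}-\mu_0$ and $(\mathcal V_{\rm root}-\mu_0)^++\eta\ln2$. So in every case,
$$\mathcal V(I)-\mathcal V(\emptyset)\ge\epsilon-\epsilon_0/2\ge\epsilon/2\qquad\text{for }I\ne\emptyset.$$
This difference is at most $\epsilon$ by (C.1), and $\mathbb P(I\ne\emptyset)\ge1/2$. Lemma C.4 therefore applies.

Since $\sum_iT_i\le K$, we have $\bar T\le2K/N$. As $N$ is large, the second alternative fails when $K\le c\underline\Lambda/\epsilon^2$ for a small absolute constant $c$. Then $\mathcal R\gtrsim K\epsilon$. For larger $K$, keep only the first $\lfloor c\underline\Lambda/\epsilon^2\rfloor\ge1$ episodes. ∎

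*Proof of Lemma C.3.* Let $n=\ell A/2$ be the number of arms in a corridor. Take
$$r_{\rm exit}=\frac\epsilon2+\frac{3\eta}{2A},\qquad\theta=\min\Big\{\frac12,\frac\eta{\epsilon n}\Big\}.$$

**Corridors.** Measure corridor values by their excess over $\mu_0+r_{\rm exit}$. The waiting reward is $\eta/(2A)$, and it is optimal to spread the waiting mass uniformly. Let $p_i$ be the arm probabilities and $\bar p=\sum_ip_i\le1$. Expanding $\Omega$ shows that one backward step maps the excess $y$ to
$$\max_p\Big\{(1-\bar p)y+\sum_i\Big(\pm\frac\epsilon2p_i-\frac\eta2p_i^2\Big)-\frac\eta A\bar p^2\Big\},\tag{C.4}$$
where the sign is $+$ exactly for $i\in I$. Starting from 0, the excess never decreases and stays in $[0,\epsilon/2]$. It is zero when $I=\emptyset$.

Consider a step with $j\ge1$ arms in $I$. It adds at most $j\epsilon^2/(8\eta)$. If $y\le\epsilon/4$, put mass $p=\min\{\epsilon/(8\eta),1/j\}$ on each of these arms. Since $j\le A/2$, the step adds at least
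$$jp(\epsilon/4-\eta p)\ge\min\{j\epsilon^2/(64\eta),\ \epsilon/8\}.$$
A corridor with $J$ arms in $I$ therefore has excess between $\frac{\epsilon^2}{64\eta}\min\{J,8\eta/\epsilon\}$ and $\frac{\epsilon^2}{8\eta}J$.

We have $\min\{J,u\}\ge J-J^2/(4u)$ for $u>0$, and $\mathbb EJ^2\le\theta n(1+\theta n)\le2\theta n\eta/\epsilon$. So the expected excess is at least $\theta n\epsilon^2/(128\eta)$.

**Tree.** Moving the mass of an unpaid action to action 1 never lowers the objective, so only actions 1 and 2 matter. If the children have excesses $y,y'\in[0,\epsilon/2]$ over their values for $I=\emptyset$, the parent has excess
$$\max_{p\in[0,1]}\{py+(1-p)y'-\eta(p-\tfrac12)^2\}.$$
This is at most $\epsilon/2$, and it lies between $\frac{y+y'}2$ and $\frac{y+y'}2(1+\frac\epsilon{4\eta})$. Since $\epsilon\le\eta/d$, the excess at the root is between one and two times the average corridor excess. Lemma C.4 thus applies with $b=\epsilon^2/(4\eta2^d)$.

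**Cost of exploration.** Raising the payoffs of the arms outside $I$ by $\epsilon/2$ does not change (C.4), because zero mass on them remains optimal. Hence $\mathcal V(I)-\mathcal V^\pi(I)\ge\frac\epsilon2\sum_{i\notin I}\nu_i^\pi$, and so $\mathcal R\ge\epsilon N\bar T/4$.

Either alternative of Lemma C.4 now gives $\mathcal R\gtrsim\min\{Kb\theta N,\underline\Lambda/\epsilon\}$. Finally, $b\theta N\asymp\min\{\epsilon,A\ell\epsilon^2/\eta\}$. ∎

## D. Auxiliary Lemmas

**Lemma D.1** (Audibert et al., 2009, Theorem 1). *Take $n$ i.i.d. samples from an interval of length $b$, with mean $\mu$, empirical mean $\hat\mu$ and empirical variance $\hat v$ (normalized by $n$). With probability at least $1-3e^{-u}$,*
$$|\hat\mu-\mu|\le\sqrt{2\hat vu/n}+3bu/n.$$

**Lemma D.2** (Standard martingale bounds). *For a finite adapted sequence $Y_t$, each of the following inequalities fails with probability at most $e^{-u}$.*

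- *If $Y_t\in[0,1]$: $\ \sum Y_t\le2\sum\mathbb E_{t-1}Y_t+u$.*
- *If $Y_t\in[0,1]$: $\ \sum\mathbb E_{t-1}Y_t\le2\sum Y_t+2u$.*
- *If $\mathbb E_{t-1}Y_t=0$ and $|Y_t|\le b$: $\ \sum Y_t\le\frac1{8b}\sum\mathbb E_{t-1}Y_t^2+8bu$.*

*Proof.* Apply Markov's inequality to exponential supermartingales. The first two use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. The third uses $e^y\le1+y+y^2$ with $y=Y_t/(8b)$. ∎

**Lemma D.3** (Khasminskii's inequality). *Let $a_t\ge0$ be a finite adapted sequence with $\mathbb E[\sum_{t\ge h}a_t\mid\mathcal F_h]\le G$ for all $h$. Then $\mathbb P(\sum_ta_t>2Gu)\le2e^{-u}$.*

*Proof.* We have $(\sum_ta_t)^j\le j!\sum_{t_1\le\dots\le t_j}a_{t_1}\cdots a_{t_j}$. Summing out the last index and conditioning, $j$ times, gives $\mathbb E(\sum_ta_t)^j\le j!\,G^j$. Hence $\mathbb E\exp(\sum_ta_t/(2G))\le2$, and Markov's inequality finishes the proof. ∎
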